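# Nonlinear Observer Design in Discrete-time Systems: A Nearly Tight Trade-off between the Size and the Conservatism of LMI Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns Luenberger observers for discrete-time plants of order $n$ with $N$ scalar nonlinearities whose slopes lie in $[0,1]$. A gain $L$ with a common Lyapunov matrix $P$ can be computed from $2^N$ vertex inequalities. We ask how well these can be replaced by a smaller Linear Matrix Inequality (LMI) with arbitrary multipliers, in which the state matrix enters only through $P(A-LC)$. Such an LMI has conservatism at most $\kappa$ if it is feasible whenever the vertex inequalities are strictly feasible for slopes in $[0,\kappa]$. Let $\kappa\ge2$ be an integer and let $D=\min\{n,N/\kappa\}$ exceed a constant multiple of $\log^{15}\kappa$. We prove that conservatism $\kappa$ requires size $\exp(\Omega(D/\log^{13}\kappa))$ in the worst case. Elementary LMIs without multipliers match this bound, up to a factor polynomial in $n$ and $\kappa$ and logarithmic factors in the exponent. In particular, LMIs of polynomial size lose a factor $\Omega(N/\log^{15}N)$, whereas averaging loses at most $N$. No complexity-theoretic assumption is used.

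## 1. Introduction

Observers for Lipschitz and slope-restricted systems are often designed by solving an LMI. The nonlinear part of the estimation error is written as a linear term with unknown bounded slopes, and one Lyapunov function is sought for all of them. The usual ways of treating the slopes are:

a) the circle criterion and incremental multiplier matrices [2, 3, 4];

b) enumeration of the vertices of the box of slopes [5];

c) variants of Young's inequality with block-diagonal multipliers [6].

Method b) loses nothing within this framework, but it needs $2^N$ inequalities. Mohite [1] combined c) with full matrix multipliers in discrete time, on the principle that more decision variables give less conservative conditions. This raises the question of how much conservatism additional variables can remove, and at what size.

The closest result in control is the matrix cube theorem of Ben-Tal and Nemirovski [7]. It gives an LMI of polynomial size that loses at most $\pi/2$ when the slope intervals are stretched about their *midpoints*. In [1] the intervals are normalized to start at zero. Multiplying the nonlinearities by a constant then stretches the intervals about their *left endpoints*, and [7] gives no guarantee.

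Computational hardness of approximation is known for the real structured singular value [8], which concerns frozen parameters, and for the largest solvable subsystem of linear equations [9]. Unconditional size bounds for explicit semidefinite relaxations began with Lee, Raghavendra and Steurer [10]. Exponential or nearly exponential bounds were recently obtained for constraint satisfaction [11], perfect matching [12], and stable set within any fixed factor [13]. These works do not treat LMIs in which a Lyapunov matrix and a gain are free.

We determine the trade-off for observer design up to logarithmic factors in the exponent. Let $s^*(n,N,\kappa)$ be the worst-case size needed for conservatism $\kappa$, in the class of LMIs defined in Section 3. There are absolute constants $c_0,C_0>0$ such that, for integers $\kappa\ge2$ with $D=\min\{n,N/\kappa\}\ge C_0\log^{15}\kappa$,

$$
\exp\!\Big(\frac{c_0D}{\log^{13}\kappa}\Big)\le s^*(n,N,\kappa)\le 2n\min\big\{\kappa\,2^{\lceil N/\kappa\rceil},\,(N+1)^{2n}\big\}. \tag{1}
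$$

The lower bound is the contribution. It allows $\kappa$ to be almost as large as $N$. To our knowledge, no superpolynomial size bound was available for this problem even at a fixed $\kappa$.

Section 2 collects the tools, and Section 3 defines relaxations and their conservatism. Section 4 constructs the hard plants and proves (1). Section 5 discusses consequences and limitations. Section 6 examines the two LMIs of [1], and Section 7 concludes.

## 2. Nomenclature and Prerequisites

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf S^s$ for the symmetric matrices of order $s$. The symbol $\mathbb I$ is an identity matrix, and $\star$ is a block determined by symmetry. The set $\boldsymbol\Delta_\gamma$ consists of the diagonal $N\times N$ matrices with entries in $[0,\gamma]$.

We put $[m]=\{1,\dots,m\}$ and $z^I=\prod_{l\in I}z_l$. The uniform average is $\mathbb E$. Logarithms are to base two, and $O(\cdot)$ hides absolute constants.

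For a power of two $g\ge2$, let $\mathcal W$ be the set of the $g-1$ nonconstant rows of the Sylvester–Hadamard matrix. They are orthonormal functions $[g]\to\{\pm1\}$ of mean zero. For $\sigma\in\mathcal W^m$ and $T\in[g]^m$, put
$$\sigma(T)=(\sigma_1(T_1),\dots,\sigma_m(T_m))\in\{\pm1\}^m .$$

### 2.2. Preliminaries

The three lemmas below follow the strategy of [10, 11, 12]: factor the slacks of an LMI, represent them by sums of squares with small high-degree part, and apply a pseudo-expectation. We claim no novelty for this strategy, and give proofs of the exact forms needed.

**Lemma 1** (Factorization [14, 15], rescaled as in [16]). *Let $\mathcal L$ be an affine map into $\mathbf S^s$ with $\mathcal F=\{\omega:\mathcal L(\omega)\succeq0\}$ nonempty. Let $\varphi_T$ be finitely many affine functions that are nonnegative on $\mathcal F$. Then there are positive semidefinite matrices $U(T)$ and $V(\omega)$, $\omega\in\mathcal F$, such that*
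$$
\varphi_T(\omega)=\operatorname{tr}\big(U(T)V(\omega)\big),\qquad \|U(T)\|_F\le s+1,\qquad \|V(\omega)\|_F\le\max_T\varphi_T(\omega).
$$

*Proof.* Restrict $\mathcal L$ to the affine hull of $\mathcal F$, and compress it to its range at a relative interior point. The resulting map $\mathcal L'$ describes $\mathcal F$ and is strictly feasible. Semidefinite duality gives $\varphi_T=\operatorname{tr}(U'_T\mathcal L')+c_T$ with $U'_T\succeq0$ and $c_T\ge0$. Put $U(T)=\operatorname{diag}(U'_T,c_T)$ and $V=\operatorname{diag}(\mathcal L',1)$.

If all $U(T)$ vanish, take $V=0$. Otherwise compress both families to the sum of the ranges of the $U(T)$. Let $\bar U$ maximize the determinant on the convex hull of the $U(T)$, and apply dual congruences to make $\bar U=\mathbb I$. First-order optimality gives $\operatorname{tr}U(T)\le s+1$. Also $\operatorname{tr}V=\operatorname{tr}(\bar UV)\le\max_T\varphi_T$. The trace of a positive semidefinite matrix bounds its Frobenius norm. ∎

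The lifting theorems of [11, 13] need a test that stays negative under noise. Ours will be negative by a relative amount far below $1/\kappa$, so we use a smoothing step without noise. Inequality (3) in its proof is a case of a classical inequality for matrix square roots [17].

**Lemma 2** (Smoothing). *Let $0<\mu\le1$, and let $U(T)\succeq0$ for $T\in[g]^m$. Let $U_\sigma(z)$ be the average of $U(T)$ over $\{T:\sigma(T)=z\}$. There are matrices $\Gamma_\sigma\succeq0$, with blocks indexed by $I,I'\subseteq[m]$, such that*
$$
U_\sigma(z)=\sum_{I,I'}\mu^{|I|+|I'|}z^Iz^{I'}\,\Gamma_\sigma[I,I'] \tag{2}
$$
*for all $\sigma\in\mathcal W^m$ and $z\in\{\pm1\}^m$, and*
$$
\big(\mathbb E_\sigma\|\Gamma_\sigma\|_F^2\big)^{1/2}\le\Big(1+\frac1{2\mu^2\sqrt{g-1}}\Big)^m\big(\mathbb E_T\|U(T)\|_F^2\big)^{1/2}.
$$

*Proof.* Let $m=1$. Define symmetric matrices $B_0,B_1$ by $B_0\pm B_1=U_\sigma(\pm1)^{1/2}$, and put
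$$\Gamma_\sigma=[B_0\ \ B_1/\mu]^\top[B_0\ \ B_1/\mu].$$
Then (2) holds. Since $\sigma$ has mean zero,
$$B_0^2+B_1^2=\mathbb E_TU(T),\qquad B_0B_1+B_1B_0=\mathbb E_T\,\sigma(T)U(T).$$

We have $B_0\succeq\pm B_1$. A unit eigenvector $v$ of $B_1$ with eigenvalue $\lambda$ therefore satisfies
$$|v^\top(B_0B_1+B_1B_0)v|=2|\lambda|\,v^\top B_0v\ge2\lambda^2.$$
Summing the squares over an eigenbasis gives
$$
\|B_1^2\|_F\le\tfrac12\|\mathbb E_T\,\sigma(T)U(T)\|_F. \tag{3}
$$
Hence
$$
\|\Gamma_\sigma\|_F=\|B_0^2+\mu^{-2}B_1^2\|_F\le\|\mathbb E_TU(T)\|_F+\frac1{2\mu^2}\|\mathbb E_T\,\sigma(T)U(T)\|_F .
$$
Bessel's inequality gives $\mathbb E_\sigma\|\mathbb E_T\,\sigma(T)U(T)\|_F^2\le\mathbb E_T\|U(T)\|_F^2/(g-1)$. Minkowski's inequality completes the case $m=1$.

For $m>1$, apply this case to $T_1$ for each fixed $(T_2,\dots,T_m)$. For each $\sigma_1$, the result is a positive semidefinite function of $(T_2,\dots,T_m)$, to which the induction hypothesis applies. Identity (2) is linear, so it survives the later averages. The norm factors multiply. ∎

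**Lemma 3** (Pseudo-expectations [18, 19, 20]). *There is an absolute $\alpha>0$ with the following property. If $d=\lfloor\alpha\nu\rfloor\ge1$, there are triples $\tau_1,\dots,\tau_{8\nu}\subseteq[\nu]$ such that, for every $p\ge2$ and $\beta\in\mathbb Z_p^{8\nu}$, some linear functional $\tilde{\mathbb E}$ on real functions of $X\in\mathbb Z_p^\nu$ satisfies:*

1. *$\tilde{\mathbb E}\phi^2\ge0$ whenever $\phi$ is a sum of functions of at most $6d$ variables each.*
2. *On the functions of any fixed set of at most $6d$ variables, $\tilde{\mathbb E}$ is the expectation under a probability distribution.*
3. *For the set $\tau_i$, this distribution is supported on the solutions of $\sum_{v\in\tau_i}X_v=\beta_i$.*

*Proof.* Choose the triples independently and uniformly. Let $j\le48d$ and $t=\lfloor7j/4\rfloor$. For small $\alpha$, the probability that some $j$ triples cover at most $t$ points is at most
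$$\binom{8\nu}{j}\binom{\nu}{t}(t/\nu)^{3j}\le\big(600(j/\nu)^{1/4}\big)^j\le3^{-j}.$$
We may therefore fix triples such that any $j\le48d$ of them cover at least $7j/4$ points. At least $j/2$ of these points are covered exactly once. Writing $\operatorname{wt}$ for the number of nonzero entries, we obtain, for $\lambda\in\mathbb Z_p^{8\nu}$,
$$
\operatorname{wt}(\lambda)\le48d\ \Longrightarrow\ \operatorname{wt}\Big(\sum_i\lambda_i1_{\tau_i}\Big)\ge\tfrac12\operatorname{wt}(\lambda). \tag{4}
$$

Call $a\in\mathbb Z_p^\nu$ *derivable* if $a=\sum_i\lambda_i1_{\tau_i}$ with $\operatorname{wt}(\lambda)\le24d$. By (4), $\lambda$ is unique. Let $\omega$ be a primitive $p$-th root of unity and $\chi_a(X)=\omega^{a^\top X}$. Set $\tilde{\mathbb E}\chi_a=\omega^{\lambda^\top\beta}$ for derivable $a$, and $\tilde{\mathbb E}\chi_a=0$ otherwise. This functional is real on real functions, and $\tilde{\mathbb E}1=1$.

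On vectors of weight at most $6d$, the relation "$a-a'$ is derivable" is an equivalence. Indeed, adding the derivations of $a-a'$ and $a'-a''$ gives a $\lambda$ of weight at most $48d$, and (4) improves this to $24d$. Within the class of $a_0$,
$$\tilde{\mathbb E}\chi_a\overline{\chi_{a'}}=\tilde{\mathbb E}\chi_{a-a_0}\,\overline{\tilde{\mathbb E}\chi_{a'-a_0}},$$
and the moments between different classes vanish. The moment matrix is thus positive semidefinite, which proves item 1.

Item 2 follows because a nonnegative function is the square of a function of the same variables. Finally, the indicator of the $i$-th equation is $p^{-1}\sum_{j\in\mathbb Z_p}\omega^{-j\beta_i}\chi_{j1_{\tau_i}}$, on which $\tilde{\mathbb E}$ equals one. ∎

## 3. Problem statement

Consider the plant
$$
x_{k+1}=Ax_k+Gf(Hx_k)+Bu_k,\qquad y_k=Cx_k,
$$
with $x_k\in\mathbb R^n$, $G\in\mathbb R^{n\times N}$ and $H\in\mathbb R^{N\times n}$. The map $f$ acts componentwise, and each component has difference quotients in $[0,1]$. These are the systems of [1] with linear output and scalar arguments, without disturbances.

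For the observer
$$\hat x_{k+1}=A\hat x_k+Gf(H\hat x_k)+Bu_k+L(y_k-C\hat x_k),$$
the error $e_k=x_k-\hat x_k$ satisfies
$$
e_{k+1}=(A-LC+G\Delta_kH)e_k,\qquad\Delta_k\in\boldsymbol\Delta_1 .
$$
Put $Y=P(A-LC)=PA-R^\top C$, where $R^\top=PL$, and
$$
\mathcal V(P,Y,\Delta)=\begin{bmatrix}P&\star\\Y+PG\Delta H&P\end{bmatrix}.
$$
For $P\succ0$, the function $e^\top Pe$ decreases strictly for the slopes $\Delta$ exactly when $\mathcal V(P,Y,\Delta)\succ0$. Since $\mathcal V$ is affine in $\Delta$, it suffices to test the vertices of the box.

The *quadratic margin* $\gamma^*(A,C)$ is the supremum of the $\gamma$ for which some $P,R$ satisfy $\mathcal V(P,PA-R^\top C,\Delta)\succ0$ on $\boldsymbol\Delta_\gamma$. It measures how much $f$ can be amplified before the vertex design fails.

**Definition.** Fix $G$ and $H$. A *relaxation of size $s$* is an affine map $\mathcal L(P,Y,Z)\in\mathbf S^s$, where $Z$ is any finite list of real variables, such that
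$$
\mathcal L(P,Y,Z)\succeq0\ \Longrightarrow\ \mathcal V(P,Y,\Delta)\succeq0\quad\text{for all }\Delta\in\boldsymbol\Delta_1. \tag{5}
$$
It *accepts* $(A,C)$ if $\mathcal L(P,PA-R^\top C,Z)\succeq0$ for some $P\succ0$, $R$ and $Z$. It has *conservatism at most $\kappa$* if it accepts every pair with $\gamma^*(A,C)>\kappa$.

We let $s^*(n,N,\kappa)$ be the least $s$ such that every $(G,H)$ has a relaxation of size at most $s$ and conservatism at most $\kappa$.

**Remark 1.** Several LMIs are counted as one block-diagonal LMI. The coefficients may depend on $G$ and $H$ in any way, and the structure of the multipliers $Z$ is unrestricted. For example, the circle criterion
$$
\begin{bmatrix}P&-H^\top Z&Y^\top\\ \star&2Z&G^\top P\\ \star&\star&P\end{bmatrix}\succeq0,\qquad Z\text{ diagonal},
$$
is a relaxation of size $2n+N$. Strict conditions are covered as well, with $P\succ0$ counted among them. If they are feasible somewhere and imply the vertex inequalities, then their non-strict version satisfies (5) by convexity and closure.

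The objective is to estimate $s^*(n,N,\kappa)$ from both sides.

## 4. Main result

The lower bound rests on one observation. A nonlinearity with column $a+Kb$ in $G$ and row $(a-Kb)^\top$ in $H$ contributes the quadratic form $(a^\top e)^2-K^2(b^\top e)^2$. For large $K$, this form is positive only near the hyperplane $b^\top e=0$. As the slopes are nonnegative, the margin is governed by the number of hyperplanes through a single point.

We build hyperplanes that never meet in large numbers near the solutions of a certain linear system. Every small LMI will nevertheless behave as if they did.

### 4.1. A system of integer equations

Fix an integer $\kappa\ge2$ and an integer $\nu$ with $d=\lfloor\alpha\nu\rfloor\ge1$. Put
$$
q=\max\{q_0,\lceil4\log\kappa\rceil\},\qquad w=2q^2,\qquad m=17w\nu .
$$
Let $g$ be the least power of two with $g-1\ge(9m/d)^4$, and put
$$
r=mg+1,\qquad M=4\kappa r,\qquad\bar t=40qw,\qquad\delta=2^{-w/2-1}.
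$$
Since $m/d\le34w/\alpha$, we have $g=O(q^8)$ and $r=O(q^{10}\nu)$. We choose the absolute constant $q_0\ge3$ so that
$$
10gq\le2^q,\qquad288(\bar t+1)<2^{q/2}. \tag{6}
$$

Take the triples of Lemma 3. There is $\beta\in\mathbb Z_{2^w}^{8\nu}$ with the following property.

**(P)** *For every integer $1\le p\le2^{w/2}$ and every $X\in\mathbb Z^\nu$, fewer than $4\nu$ of the congruences $\sum_{v\in\tau_i}X_v\equiv p\beta_i\pmod{2^w}$ hold.*

Indeed, for uniform $\beta$, the residues $p\beta_i$ are independent and uniform on a subgroup of order at least $2^{w/2}$. Thus (P) fails with probability at most $2^{w/2}\,2^{w\nu}\,2^{8\nu}\,2^{-2w\nu}$, which is less than one because $w\ge18$.

Now write the congruences with $p=1$ in binary. Introduce digits $y_{v,0},\dots,y_{v,w-1}$ for each $v$. Introduce carries $c_{i,1},\dots,c_{i,w}$ for each $i$, each a sum of two bits, and set $c_{i,0}=0$. There are $m$ bits in total. With $\beta_{i,j}$ the digits of $\beta_i$, define
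$$
\ell_{ij}=\sum_{v\in\tau_i}y_{v,j}+c_{i,j}-2c_{i,j+1}-\beta_{i,j},\qquad0\le j<w .
$$
Write the $l$-th bit as $(1-z_l)/2$ with $z\in\{\pm1\}^m$, and put $\Phi(z)=\sum_{i,j}\ell_{ij}^2$. Since $|\ell_{ij}|\le5$, we have $0\le\Phi\le200\nu w$.

Every $X\in\mathbb Z_{2^w}^\nu$ determines a string $z(X)$ through its digits and the carries of ordinary addition, written as $0+0$, $1+0$ or $1+1$. Each bit depends on at most three variables. Moreover, $\ell_{ij}(z(X))$ depends only on the variables in $\tau_i$, and it vanishes when the $i$-th congruence holds.

Define a linear functional by $\mathcal Ez^I=\tilde{\mathbb E}\,z(X)^I$ for $|I|\le2d$, and $\mathcal Ez^I=0$ otherwise. Lemma 3 gives
$$
\mathcal E1=1,\qquad\mathcal E\Phi=0,\qquad|\mathcal Ez^I|\le1,\qquad\mathcal E\phi^2\ge0\ \text{ if }\deg\phi\le d. \tag{7}
$$

Next let $\eta=(\xi_0,\xi)\in\mathbb R^r$, where $\xi$ is indexed by $[m]\times[g]$. For $\sigma\in\mathcal W^m$, define the linear form $\ell^\sigma_{ij}(\eta)$ by two substitutions in $\ell_{ij}$:

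- the $l$-th bit is replaced by $\sum_{t:\,\sigma_l(t)=-1}\xi_{l,t}$;
- the constant $\beta_{i,j}$ is replaced by $\beta_{i,j}\xi_0$.

The coefficients are integers, and those of $\xi$ have absolute sum at most $5g$. They are supported on the set $\Omega_i$ of pairs $(l,t)$ for which $l$ is one of the $5w$ bits used by congruence $i$.

Put $\Phi_\sigma(\eta)=\sum_{i,j}\ell^\sigma_{ij}(\eta)^2$. For $T\in[g]^m$, let $\xi(T)$ be the indicator of $\{(l,T_l):l\in[m]\}$, and let $\eta(T)=(1,\xi(T))$. Then
$$
\Phi_\sigma(\eta(T))=\Phi(\sigma(T)). \tag{8}
$$
Call $\xi\in\mathbb R^{mg}$ a *near-solution* if $\Phi_\sigma(1,\xi)<\delta^2$ for some $\sigma$.

### 4.2. The hyperplanes

**Lemma 4.** *There are $a_1,\dots,a_M\in\{0,1\}^{mg}$ such that the equations*
$$
a_i^\top\xi=t,\qquad i\in[M],\quad t\in\{0,\dots,\bar t\}, \tag{9}
$$
*have the following properties:*

1. *Every $\xi(T)$ satisfies exactly one of them for each $i$.*
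2. *Every near-solution satisfies fewer than $2r$ of them in total.*

*Proof.* **Step 1.** Let $\xi$ be a near-solution for $\sigma$. For real numbers $\theta_1,\dots,\theta_q$, put
$$\Theta=\mathbb Z+\Big\{\sum_l\varepsilon_l\theta_l:\varepsilon_l\in\{0,\pm1\}\Big\}.$$
We claim that for fewer than $4\nu$ indices $i$ do all entries of $\xi$ on $\Omega_i$ lie in $\Theta$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le p\le(10gq)^q$ such that every $p\theta_l$ is within $1/(10gq)$ of an integer. By (6), $p\le2^{w/2}$. Round $p\xi$ entrywise to a nearest integer vector $\Xi$. For an index $i$ as in the claim, the rounding errors on $\Omega_i$ are at most $1/(10g)$. Therefore
$$|\ell^\sigma_{ij}(p,\Xi)|<p\delta+\frac{5g}{10g}\le1.$$
The left side is an integer, so it is zero.

Let $y_{v,j}$ and $c_{i,j}$ take the integer values obtained by substituting $\Xi$, and put $X_v=\sum_j2^jy_{v,j}$. The carries telescope:
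$$0=\sum_j2^j\ell^\sigma_{ij}(p,\Xi)=\sum_{v\in\tau_i}X_v-p\beta_i-2^wc_{i,w}.$$
Property (P) now proves the claim.

**Step 2.** Generate a random vector $a$ as follows. Draw $8q$ independent uniform indices from $[8\nu]$. On the union of their sets $\Omega_i$, let the entries of $a$ be independent fair bits, and set all other entries to zero. Each $\xi(T)$ has $5w$ ones on each $\Omega_i$. Hence $a^\top\xi(T)\in\{0,\dots,\bar t\}$, which gives item 1 for any vectors generated in this way.

We show that every fixed near-solution satisfies
$$
\Pr[a^\top\xi\in\mathbb Z]\le2^{1-q}. \tag{10}
$$
This uses the dissociated-set argument of inverse Littlewood–Offord theory [21]. Maintain a list of at most $q$ entries of $\xi$, initially empty. Let $\Theta$ be the set of Step 1 formed from this list, padded with zeros. At each draw, if the list is not full and $\xi$ has an entry outside $\Theta$ on the drawn $\Omega_i$, append that entry.

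By Step 1, each attempt succeeds with conditional probability more than $1/2$. Hoeffding's inequality shows that the list fails to fill with probability at most $\exp(-9q/4)\le2^{-q}$. The $2^q$ subset sums of a full list are distinct modulo one. Given all other entries of $a$, at most one choice of the corresponding $q$ bits makes $a^\top\xi$ an integer. This proves (10).

**Step 3.** Draw $a_1,\dots,a_M$ independently as in Step 2. Fix a set $\mathcal B$ of at most $r$ pairs $(i,t)$, and condition on the vectors $a_i$ occurring in it. If the equations indexed by $\mathcal B$ have a common near-solution, fix one, $\xi_{\mathcal B}$. Call $\mathcal B$ *bad* if $a_i^\top\xi_{\mathcal B}\in\mathbb Z$ for at least $r$ other indices $i$.

By (10), a given $\mathcal B$ is bad with probability at most $\binom Mr2^{(1-q)r}$. The probability that some set is bad is thus at most
$$
\Big(\frac{3M(\bar t+1)}r\Big)^r\Big(\frac{3M}r\Big)^r2^{(1-q)r}=\big(288\kappa^2(\bar t+1)2^{-q}\big)^r<1,
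$$
by (6) and $\kappa^2\le2^{q/2}$. Fix vectors for which no set is bad.

Suppose that a near-solution satisfies $2r$ equations of (9). These have distinct indices $i$. Some subset $\mathcal B$ of at most $r$ of them has the same solution set as all $2r$. The remaining equations then hold at $\xi_{\mathcal B}$, so $\mathcal B$ is bad. This contradiction proves item 2. ∎

### 4.3. The plants

Let $\mathbf e_0,\dots,\mathbf e_{r-1}$ be the standard basis of $\mathbb R^r$, with $\mathbf e_0$ corresponding to $\xi_0$, and let $\mathbf 1$ be their sum. Put
$$
b_{it}=(-t,a_i),\qquad\bar a=\Big(0,\sum_ia_i\Big),\qquad J=\bar a\mathbf e_0^\top-\mathbf e_0\bar a^\top .
$$
With $\Lambda=\kappa M/\delta^2$, define $Q_\sigma\in\mathbf S^r$ by
$$
\eta^\top Q_\sigma\eta=2\kappa r\,\xi_0^2+\Lambda\Phi_\sigma(\eta)+\|\eta\|^2 .
$$
By (8),
$$
\eta(T)^\top Q_\sigma\eta(T)-M=\Lambda\Phi(\sigma(T))-\rho,\qquad\rho:=2\kappa r-m-1\ge\kappa r. \tag{11}
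$$

The state is $(\eta,\zeta)\in\mathbb R^{2r}$. For parameters $K,h>0$, set
$$
\mathcal A_\sigma=\begin{bmatrix}-Q_\sigma-KJ&-\mathbb I\\ \mathbb I&-\mathbb I\end{bmatrix},\qquad A_\sigma=\mathbb I+h\mathcal A_\sigma,\qquad C=[0\ \ \mathbb I],\qquad G=h\mathcal G .
$$
There are two kinds of nonlinearities, neither depending on $\sigma$.

- For each pair $(i,t)$ in (9), $\mathcal G$ has the column $(\mathbf e_0+Kb_{it},0)$ and $H$ has the row $(\mathbf e_0-Kb_{it},0)^\top$.
- For each of the $3r+1$ vectors $\pi=(\pi_1,\pi_2)$ in the list
$$(\mathbf e_j,0),\qquad(\mathbf 1,0),\qquad(\mathbf e_0,\mathbf e_j),\qquad(\mathbf e_1,\mathbf e_j),\qquad0\le j<r,\tag{12}$$
$\mathcal G$ has the column $-K\pi$ and $H$ has the row $K\pi^\top$.

The second kind is dissipative. Its purpose is to remove the freedom in the choice of $P$.

Let $e(T)=(\eta(T),0)$ and $t_i=a_i^\top\xi(T)$. Let $\Delta_T$ give slope one to the $M$ nonlinearities $(i,t_i)$, and slope zero to all others. We have $b_{it_i}^\top\eta(T)=0$ and $\sum_ib_{it_i}=J\eta(T)$. The terms containing $K$ therefore cancel in
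$$
(\mathcal A_\sigma+\mathcal G\Delta_TH)\,e(T)=\big(M\mathbf e_0-Q_\sigma\eta(T),\ \eta(T)\big). \tag{13}
$$

**Lemma 5.** *The numbers $K$ and $h$ can be chosen so that the following hold for every $\sigma$.*

1. *The pair $(A_\sigma,C)$ is observable, and $\|A_\sigma+G\Delta H\|<1$ for all $\Delta\in\boldsymbol\Delta_\kappa$.*
2. *Suppose that a square matrix $P$ with $P+P^\top\succ0$ satisfies*
$$
e^\top P(\mathbb I-A_\sigma-G\Delta H)e\ge0\qquad(e\in\ker C,\ \Delta\in\boldsymbol\Delta_1). \tag{14}
$$
*Then there is $\lambda>0$ such that, for all $T$,*
$$
\Big|\lambda\,e(T)^\top P(\mathbb I-A_\sigma-G\Delta_TH)e(T)-\big(\Lambda\Phi(\sigma(T))-\rho\big)\Big|\le2^{-m-1}\rho. \tag{15}
$$

*Proof.* **Item 1.** Observability follows from $CA_\sigma=[h\mathbb I\ \ (1-h)\mathbb I]$. The continuous functions
$$F_K(\eta)=\sum_{i,t}\max\{0,\ \xi_0^2-K^2(b_{it}^\top\eta)^2\}$$
decrease pointwise, as $K\to\infty$, to $F(\eta)=\xi_0^2\,\#\{(i,t):b_{it}^\top\eta=0\}$.

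We claim that $\kappa F(\eta)<\eta^\top Q_\sigma\eta$ for $\eta\ne0$. If $\xi_0=0$, then $F(\eta)=0$. Otherwise there are two cases.

- If $\Phi_\sigma(\eta)<\delta^2\xi_0^2$, Lemma 4 gives $F(\eta)\le2r\xi_0^2$.
- If $\Phi_\sigma(\eta)\ge\delta^2\xi_0^2$, then $F(\eta)\le M\xi_0^2\le M\Phi_\sigma(\eta)/\delta^2$.

This proves the claim. The open sets $\{\eta:\kappa F_K(\eta)<\eta^\top Q_\sigma\eta\}$ thus increase with $K$ and cover the unit sphere. By compactness, for large $K$ the inequality holds for all $\eta\ne0$ and all $\sigma$.

Since $J$ is skew-symmetric, every $e=(\eta,\zeta)\ne0$ and $\Delta\in\boldsymbol\Delta_\kappa$ then satisfy
$$
e^\top(\mathcal A_\sigma+\mathcal G\Delta H)e\le-\eta^\top Q_\sigma\eta+\kappa F_K(\eta)-\|\zeta\|^2<0 .
$$
Once $K$ is fixed, item 1 follows for all sufficiently small $h$.

**Item 2.** Suppose first that $\hat P\in\mathbb R^{r\times2r}$ has norm one and that
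$$(\eta^\top\hat P\pi)(\pi_1^\top\eta)\ge0$$
for all $\eta$ and all $\pi$ in (12). Then $\hat P\pi$ is a nonnegative multiple of $\pi_1$. The first two types of vectors in (12) force the left block of $\hat P$ to be a nonnegative multiple of $\mathbb I$. The other two force each column of the right block to lie in $\mathbb R\mathbf e_0\cap\mathbb R\mathbf e_1=\{0\}$. Hence $\hat P=[\mathbb I\ \ 0]$.

By compactness, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that any $\hat P$ of norm one with
$$
(\eta^\top\hat P\pi)(\pi_1^\top\eta)\ge-\varepsilon'\|\eta\|^2\quad\text{for all }\eta\text{ and all }\pi\text{ in (12)} \tag{16}
$$
is within $\varepsilon$ of $[\mathbb I\ \ 0]$.

Now let $P$ satisfy the hypothesis of item 2. Its first $r$ rows form a nonzero matrix $P_1$. Put $\hat P=P_1/\|P_1\|$ and $\lambda=1/(h\|P_1\|)$. For $e=(\eta,0)$,
$$
\lambda\,e^\top P(\mathbb I-A_\sigma-G\Delta H)e=-\eta^\top\hat P(\mathcal A_\sigma+\mathcal G\Delta H)e. \tag{17}
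$$
Use (14) with slope one for the single nonlinearity $\pi$ and slope zero for the others. This gives (16) with $\varepsilon'=K^{-2}\max_\sigma\|\mathcal A_\sigma\|$, which tends to zero as $K\to\infty$. So $\hat P$ tends to $[\mathbb I\ \ 0]$, uniformly in $P$, $\sigma$ and $h$.

Finally, substitute (13) into (17). The vectors in (13) are finite in number and independent of $K$ and $h$. At $\hat P=[\mathbb I\ \ 0]$ the value obtained is (11). Thus (15) holds for large $K$. Choose $K$ large enough for both items, and then choose $h$. ∎

### 4.4. The two bounds

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\kappa\ge2$ be an integer and suppose that $D=\min\{n,N/\kappa\}\ge C_0\log^{15}\kappa$. Then there are $G\in\mathbb R^{n\times N}$, $H\in\mathbb R^{N\times n}$, an output matrix $C$ and a finite indexed family $(A_\sigma)$ with these properties:*

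1. *Every $(A_\sigma,C)$ is observable and has $\gamma^*(A_\sigma,C)>\kappa$, as certified by $P=\mathbb I$ and $L=0$.*
2. *Every relaxation of size $s$ for $(G,H)$ accepts at most a fraction*
$$s\exp\big(-c_0D/\log^{13}\kappa\big)$$
*of the family.*

*In particular, the lower bound in (1) holds.*

*Proof.* The plants of Section 4.3 have $2r\le C_1q^{13}\nu$ states and $M(\bar t+1)+3r+1\le C_1\kappa q^{13}\nu$ nonlinearities, for an absolute constant $C_1$. Take $\nu=\lfloor D/(C_1q^{13})\rfloor$. Since $q=O(\log\kappa)$, a large $C_0$ ensures $\nu\ge C_2w$, where $C_2\ge1/\alpha$ is an absolute constant fixed below.

To reach exactly $N$ nonlinearities, add zero columns to $G$ and zero rows to $H$. To reach order $n$, add decoupled measured states with dynamics $x_{k+1}=0$. Lemma 5 remains true, since only the leading $2r\times2r$ block of $P$ occurs in (14) and (15). This proves item 1.

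Let $\mathcal L$ be a relaxation of size $s$ that accepts at least one plant. Testing (5) on the vector $(e,-e)$ gives
$$
\mathcal L(P,Y,Z)\succeq0\ \Longrightarrow\ e^\top(P-Y-PG\Delta H)e\ge0\qquad(e\in\ker C,\ \Delta\in\boldsymbol\Delta_1). \tag{18}
$$
Apply Lemma 1 to the functions $\varphi_T=e(T)^\top(P-Y-PG\Delta_TH)e(T)$, which do not depend on $\sigma$. Apply Lemma 2 to the resulting matrices $U(T)$, with $\mu^2=d/(36m)$. The choice of $g$ gives $m/(2\mu^2\sqrt{g-1})\le d/4$. Hence
$$
\mathbb E_\sigma\|\Gamma_\sigma\|_F\le(s+1)\exp(d/4). \tag{19}
$$

Suppose that $(A_\sigma,C)$ is accepted, and fix a feasible point that witnesses this. On $\ker C$ we have $Ye=PA_\sigma e$, whatever the gain. So (18) gives (14). Let $V$ be the factor of Lemma 1 at this point, multiplied by the number $\lambda$ of Lemma 5. By (15),
$$
\big|\operatorname{tr}(U(T)V)-\Lambda\Phi(\sigma(T))+\rho\big|\le2^{-m-1}\rho,\qquad\|V\|_F\le200\nu w\Lambda .
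$$
Average over $\{T:\sigma(T)=z\}$. The function $S(z)=\operatorname{tr}(U_\sigma(z)V)$ differs from $\Lambda\Phi(z)-\rho$ by at most $2^{-m-1}\rho$. By (7), every function satisfies $|\mathcal E\phi|\le2^m\max|\phi|$, and $\mathcal E(\Lambda\Phi-\rho)=-\rho$. Therefore
$$
\mathcal ES\le-\rho/2. \tag{20}
$$

On the other hand, (2) gives
$$
S(z)=\sum_{I,I'}\mu^{|I|+|I'|}W_{II'}\,z^Iz^{I'},\qquad W_{II'}=\operatorname{tr}\big(\Gamma_\sigma[I,I']V\big).
$$
Here $W\succeq0$ and $\|W\|_F\le\|V\|_F\|\Gamma_\sigma\|_F$. The terms with $|I|,|I'|\le d$ form a sum of squares of polynomials of degree at most $d$, so $\mathcal E$ is nonnegative on their sum. All other terms have $|I|+|I'|>d$, and
$$
\sum_{|I|+|I'|>d}\mu^{2(|I|+|I'|)}\le9^{-d}(1+9\mu^2)^{2m}\le\exp(-3d/2).
$$
The Cauchy–Schwarz inequality and (7) now yield
$$
\mathcal ES\ge-\exp(-3d/4)\,\|V\|_F\|\Gamma_\sigma\|_F. \tag{21}
$$

We have $\Lambda/\rho\le16\kappa2^w$. By (20) and (21), every accepted $\sigma$ satisfies
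$$\|\Gamma_\sigma\|_F\ge\frac{\exp(3d/4)}{6400\,\kappa\nu w2^w}.$$
Markov's inequality and (19) bound the accepted fraction by
$$6400\,\kappa\nu w2^w(s+1)\exp(-d/2).$$
Since $\kappa\le2^w$, $w\le\nu/C_2$ and $d\ge\alpha\nu/2$, this is at most $s\exp(-d/4)$ when $C_2$ is large enough. Finally, $d/4\ge\alpha D/(16C_1q^{13})\ge c_0D/\log^{13}\kappa$. ∎

The next theorem shows that Theorem 1 is nearly matched without any multipliers. Its second construction is a vertex reduction in the spirit of [22].

**Theorem 2.** *For every $(G,H)$ and every integer $\kappa\ge1$, there is a relaxation with conservatism at most $\kappa$ and size at most*
$$2n\min\{\kappa\,2^{\lceil N/\kappa\rceil},(N+1)^{2n}\}.$$

*Proof.* Split $[N]$ into $\kappa$ groups of at most $\lceil N/\kappa\rceil$ indices. Impose $\mathcal V(P,Y,\kappa\Delta)\succeq0$ for every vertex $\Delta$ of $\boldsymbol\Delta_1$ that is supported in one group. This LMI is feasible when $\gamma^*>\kappa$. If $\Delta^{(j)}$ is the part of an arbitrary vertex $\Delta$ in group $j$, then
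$$\mathcal V(P,Y,\Delta)=\frac1\kappa\sum_{j=1}^\kappa\mathcal V(P,Y,\kappa\Delta^{(j)})\succeq0 .$$
So (5) holds, which gives the first bound.

For the second bound, evaluate $\mathcal V(P,Y,\Delta)$ on a vector $(e,e')$. The part that depends on $\Delta$ is $2\sum_i\Delta_{ii}(G^\top Pe')_i(He)_i$. The hyperplanes orthogonal to the nonzero columns of $G$ cut $\mathbb R^n$ into at most $(N+1)^n$ open cells, and the same holds for the rows of $H$. To each pair of cells assign the vertex that has $\Delta_{ii}=1$ exactly when the two signs are opposite. This vertex minimizes the expression whenever $(Pe',e)$ lies in the closure of that pair. Imposing $\mathcal V\succeq0$ at these vertices is therefore equivalent to imposing it on all of $\boldsymbol\Delta_1$. ∎

## 5. Comments related to the bounds

### 5.1. Case of polynomial size or fixed conservatism

**Corollary 1.** *Fix $a>0$. For all large $N$, there is a pair $(G,H)$ with $N$ nonlinearities and order $n=\lceil C_0\log^{15}N\rceil$ such that no relaxation of size at most $N^a$ has conservatism at most $\lfloor N/n\rfloor$.*

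*Proof.* Apply Theorem 1 with $\kappa=\lfloor N/n\rfloor$. Then $D=n$, and the required size is at least $\exp(c_0C_0\log^2N)$. ∎

Theorem 2 attains conservatism $N$ with size $4nN$. In the worst case, multipliers of polynomial size thus improve on averaging by at most a polylogarithmic factor.

**Corollary 2.** *For each fixed integer $\kappa\ge2$, $\log s^*(N,N,\kappa)=\Theta(N)$ as $N\to\infty$, with constants depending on $\kappa$.*

This is immediate from (1).

### 5.2. Case of disturbances, slack variables and output injection

An $\mathcal H_\infty$ design such as that of [1] has an attenuation level and a disturbance block as further variables. These can be included in $Z$. If the resulting LMI satisfies (5), it certifies no attenuation level at all on a rejected plant. Yet $L=0$ gives a finite $\ell_2$ gain from additive disturbances to the error, even when $f$ is multiplied by $\kappa$.

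The proof of Theorem 1 uses (5) only through (18), and it never uses the symmetry of $P$. The theorem therefore holds for every LMI that satisfies (18), with $P+P^\top\succ0$ in place of $P\succ0$.

This covers parameter-dependent Lyapunov matrices $P_\Delta$ with a constant slack matrix $P$, as in [23]. Indeed,
$$\begin{bmatrix}P_\Delta&\star\\Y+PG\Delta H&P+P^\top-P_\Delta\end{bmatrix}\succeq0$$
gives (18) when tested on $(e,-e)$. Linear output injection inside the nonlinearity [2] does not affect (18) either, because it leaves $H$ unchanged on $\ker C$.

### 5.3. Case of centred intervals, and limits of the result

The matrix cube theorem [7] gives a relaxation of size $O(nN)$ that accepts whenever the vertex inequalities are strictly feasible for $|\Delta_{ii}-\frac12|\le\frac\pi4$. That interval contains negative slopes. Theorem 1 shows that spare margin on the positive side alone cannot play the same role.

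The bounds are worst-case statements. The plants of Section 4.3 are very stiff, and nothing is claimed about typical plants. The theorem also does not cover methods in which $A$ enters the LMI in other ways, for instance through its powers.

## 6. Illustrative examples

Two scalar examples show where the conditions of [1] stand. We use its versions for linear outputs and its symbols $\Sigma$, $\mathbb U$ and $\mathbb Z$. We write $\mathbb V_\Delta$ for its matrix $\mathbb H\Phi$, which is linear in the slopes. The disturbance matrices are set to zero.

### 6.1. The first LMI of [1] is not a relaxation

After a Schur complement, this condition reads
$$\Sigma+\mathbb U^\top\mathbb Z^{-1}\mathbb U+\mathbb V_{\mathbb I}^\top\mathbb Z\mathbb V_{\mathbb I}\preceq0 .$$
Take $A=0$, $C=1$, $G=[2\ \ 2]$ and $H=[1\ \ {-1}]^\top$. Choose attenuation level one and
$$P=2,\qquad R=0,\qquad\mathbb Z=\begin{bmatrix}65/4&16\\16&65/4\end{bmatrix}.$$
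This multiplier has the structure required in [1]. The left side of the condition equals $\operatorname{diag}(-\tfrac12,-1,-2+\tfrac{128}{129})\prec0$, so the gain $L=0$ is certified.

However, for $f_1=f_2=\max\{\cdot,0\}$ the observer is $\hat x_{k+1}=2|\hat x_k|$. With zero input, $x_0=0$ and $\hat x_0=1$, we get $|e_k|=2^k$. The step that fails in [1] is the use of its Lemma 3 when different matrices $H_i$ multiply the two sides of an off-diagonal block. Any repair that satisfies (5) is subject to Theorem 1.

### 6.2. The second LMI of [1] has unbounded conservatism

This condition is valid, and it has one block for each vertex. It requires
$$\Sigma+\tfrac12(\mathbb U+\mathbb Z\mathbb V_\Delta)^\top\mathbb Z^{-1}(\mathbb U+\mathbb Z\mathbb V_\Delta)\prec0\qquad(\Delta\in\boldsymbol\Delta_1).$$
For a vector $v$, put $c=-v^\top\Sigma v$, $a=\mathbb Z^{-1/2}\mathbb Uv$ and $b=\mathbb Z^{1/2}\mathbb V_\Delta v$. The conditions at $0$ and at $\Delta$ give $\|a\|^2\le2c$ and $\|a+b\|^2\le2c$. Hence
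$$-2a^\top b=2\|a\|^2-2a^\top(a+b)\le8c .$$
It follows that $\Sigma-\frac18(\mathbb U^\top\mathbb V_\Delta+\mathbb V_\Delta^\top\mathbb U)\preceq0$. The LMI therefore also forces the error dynamics to be nonexpansive, in the norm defined by $P$, at the negative slopes $-\Delta/8$.

Take $A=1-\varepsilon/16$, $C=0$, $G=-\varepsilon$ and $H=1$, with $0<\varepsilon<1$. Then $\gamma^*=(1+A)/\varepsilon>1/\varepsilon$. The LMI is nevertheless infeasible, because $A+\varepsilon/8>1$. Its conservatism thus has no bound in terms of $n$ and $N$, unlike that of the relaxations in Theorem 2.

## 7. Conclusion

We studied observer LMIs that are affine in $P$, $P(A-LC)$ and arbitrary multipliers, with slope intervals stretched from zero. In the range of Theorem 1, the worst-case size needed for conservatism $\kappa$ is exponential in $\min\{n,N/\kappa\}$, up to a polynomial prefactor and logarithmic factors in the exponent. Additional decision variables can help on particular plants, but in the worst case they cannot substantially outperform averaging and vertex reduction. The exponents 13 and 15 have not been optimized. Whether a logarithmic factor in $\kappa$ is necessary remains open.
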